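# LOCAL RIGIDITY OF EQUILIBRIUM-LIKE FUNCTIONS SATISFYING MINTY'S THEOREM, WITH APPLICATIONS TO VECTOR VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which equilibrium-like functions $\Phi(u,x,y)$ can replace the pairing $\langle u,y-x\rangle$ in Minty's existence theorem for finite monotone sets. The results are local, and $\Phi$ is smooth and nondegenerate, with $u,x,y\in\mathbf R^n$ and $n\ge2$. If the theorem holds for all right-hand sides, then $D_u\Phi$ is separately affine in $x$ and $y$, up to a positive factor and a change of coordinates depending on $u$. If, in addition, $n\ge3$ and $\Phi$ satisfies the strict Ma–Trudinger–Wang inequality, then $\Phi$ has the same monotone sets as a function $b(y,u)-b(x,u)$. We deduce that the Debrunner–Flor form of the theorem holds exactly when monotone sets are properly quasimonotone in suitable coordinates. The theorem survives the addition of a linear variable exactly when the differences $\Phi(v,x,\cdot)-\Phi(u,x,\cdot)$ are convex in explicit coordinates. As an application, we classify locally the smooth nondegenerate skew kernels for which finite monotone Minty vector variational-like inequalities are always solvable.

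## 1. Introduction and preliminaries

Since Minty [17] proved that the linear inequalities associated with a finite monotone set have a common solution, his theorem and its extension by Debrunner and Flor [7] have been basic tools for variational inequalities. The pairing $\langle u,y-x\rangle$ has subsequently been replaced by $\langle u,\eta(y,x)\rangle$ in variational-like inequalities [2], and by $b(y,u)-b(x,u)$ in the theory of couplings and transport costs [9]. Ceng and Yao [5] work with an *equilibrium-like function*, which is only required to satisfy
$$\Phi(u,x,y)+\Phi(u,y,x)=0 .$$
This includes all couplings and all skew kernels $\eta$. Their existence theorems assume a KKM condition, proper quasimonotonicity, and they point out that it does not make $\Phi$ affine in $y$.

The purpose of this paper is to find out how much of this generality remains if monotonicity alone is to guarantee a solution, as it does in Minty's theorem.

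Let $X,U\subseteq\mathbf R^n$ be open, $n\ge2$, and let $\Phi:U\times X\times X\to\mathbf R$ be equilibrium-like. Put
$$\Delta(x,u;y,v)=\Phi(v,x,y)-\Phi(u,x,y).$$
This expression is symmetric in the pairs $(x,u)$ and $(y,v)$, and equals $\langle v-u,y-x\rangle$ in the classical case. A set $M\subseteq X\times U$ is *monotone* if $\Delta\ge0$ on $M\times M$. For $K\subseteq X$ we consider the following problems.

**Problem (I).** Minty equilibrium-like problem with right-hand side $\bar u\in U$: find $\bar x\in K$ such that
$$\Delta(\bar x,\bar u;y,v)\ge0\quad\text{for all }(y,v)\in M .$$

**Problem (II).** Debrunner–Flor equilibrium-like problem for a continuous map $f:K\to U$: find $\bar x\in K$ such that
$$\Delta(\bar x,f(\bar x);y,v)\ge0\quad\text{for all }(y,v)\in M .$$

These problems involve only the sign of $\Delta$ and use no linear structure on $X$. We show that, for smooth nondegenerate $\Phi$, their solvability creates such a structure locally.

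- Solvability of Problem (I) yields coordinates in which $D_u\Phi$ is biaffine up to a positive factor, and in which each strict Minty inequality defines a convex set (Theorem 2.3).
- It also forces a curvature inequality. If this inequality is strict and $n\ge3$, then $\Phi$ is equivalent to a coupling (Theorem 2.6).
- Proper quasimonotonicity and convexity, the usual sufficient conditions, are necessary in suitable coordinates for two stronger forms of solvability (Theorems 3.1 and 3.2).

The sufficiency of convexity is classical; see Blum and Oettli [4]. John [10] and Lassonde [14] characterized the *operators* whose Minty problems are solvable, for the bilinear pairing and a given linear structure. For couplings, Ghoussoub and Moameni [9] proved existence results under arcwise convexity. Loeper [15] and Kim and McCann [12, 13] related convexity properties of couplings to the curvature of Ma, Trudinger and Wang [16]. In these works the linear structure or the coupling is part of the data, whereas here it is a conclusion.

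Our proof uses a metric of signature $(n,n)$. It is a Riemann extension in the sense of Patterson and Walker [18], and is analogous to the metric of [12]. The principle that many null submanifolds force conformal flatness comes from twistor geometry; cf. [1].

Next, we fix the notation. Throughout, $\Phi$ is of class $C^\infty$ and is *nondegenerate* at a point $(x_0,u_0)$, which means that $D_uD_y\Phi(u_0,x_0,x_0)$ is invertible. We subtract $\Phi(u_0,x,y)$, translate $x$, and take $D_y\Phi(u,x_0,x_0)$ as the new variable $u$. This does not affect Problems (I) and (II), and gives
$$x_0=u_0=0,\qquad D_y\Phi(u,0,0)=u. \tag{1.1}$$
We write
$$\eta_u(y,x)=D_u\Phi(u,x,y),$$
and define symmetric matrices $S_u(h)$ by
$$\langle w,S_u(h)w'\rangle=D_u^2D_y^2\Phi(u,0,0)[w,w',h,h].$$
A change of the coordinates on $X$ that is tangent to the identity at $0$ alters $D_y^2\Phi(u,0,0)$ by a term linear in $u$. Hence it leaves $S_u$ unchanged. For a coupling $b$, the tensor $S_0$ is the Ma–Trudinger–Wang tensor of the cost $-b$, up to a positive constant.

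**Definition 1.1.** $\Phi$ has the *Minty property* if, for every compact neighborhood $K\subseteq X$ of $0$, there are open neighborhoods $X_1\subseteq K$ and $U_1\subseteq U$ of $0$ such that Problem (I) is solvable for every finite monotone $M\subseteq X_1\times U_1$ and every $\bar u\in U_1$. It has the *Debrunner–Flor property* if the same holds for Problem (II) and every continuous $f:K\to U_1$.

**Remark 1.2.** A global Minty theorem implies this local property. Suppose that Problem (I) is solvable for all finite monotone sets and all $\bar u$ in one compact neighborhood $K$ of $0$, and that $\eta_0(0,x)\ne0$ for $x\in K\setminus\{0\}$. For small $r>0$, the pairs $\pm(re_k,re_k)$, where the $e_k$ are the unit vectors, can be added to any monotone set close enough to $(0,0)$. As $\bar u\to0$ and then $r\to0$, their inequalities force $\eta_0(0,\bar x)\to0$, and hence $\bar x\to0$.

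A *family of charts* is a smooth map $(u,x)\mapsto p_u(x)\in\mathbf R^n$, defined near $(0,0)$, with $p_u(0)=0$ and $Dp_u(0)$ invertible.

**Definition 1.3.** Let $p_u$ be a family of charts.

(a) $\Phi$ is *convex in the charts $p_u$* if, for all $u,v,x$ near $0$, the function $y\mapsto\Phi(v,x,y)-\Phi(u,x,y)$ is a convex function of $p_u(y)$ on a fixed ball about $0$.

(b) *Monotone sets are properly quasimonotone in the charts $p_u$* (cf. [6]) if the following holds for all finite monotone sets $\{(x_j,u_j)\}$ in a fixed neighborhood of $(0,0)$ and all $u$ in a fixed neighborhood of $0$. Whenever $p_u(x)\in\operatorname{conv}\{p_u(x_j)\}$, there is $j$ with $\Delta(x,u;x_j,u_j)\ge0$.

The next lemma is the standard existence argument; cf. [4, 7].

**Lemma 1.4.** *In Definition 1.3, (a) implies (b), and (b) implies the Debrunner–Flor property, hence also the Minty property.*

*Proof.* Assume (a) and put $G_j(x)=-\Delta(x,u;x_j,u_j)$. These functions are convex in $p_u(x)$. Monotonicity gives $G_j(x_k)+G_k(x_j)\le0$. If $p_u(x)=\sum\lambda_jp_u(x_j)$ is a convex combination, then
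$$\sum_j\lambda_jG_j(x)\le\sum_{j,k}\lambda_j\lambda_kG_j(x_k)\le0,$$
which proves (b).

Assume (b). We may take $K$ to be a small ball. Choose $X_1,U_1$ so that the $p_u$-convex hull of $X_1$ lies in $K$ for all $u\in U_1$. If Problem (II) has no solution, there are continuous weights $\lambda_j(x)$ with sum $1$, proportional to $\max\{0,-\Delta(x,f(x);x_j,u_j)\}$. By Brouwer's theorem, the map
$$x\mapsto p_{f(x)}^{-1}\Big(\sum_j\lambda_j(x)p_{f(x)}(x_j)\Big)$$
has a fixed point in $K$. This contradicts (b), applied to the pairs with positive weight. ∎

Let $Q$ be the projectivized null cone of $\mathbf R^{n+1,n+1}$ with its standard conformal structure. We use the following classical results.

**Theorem 1.5** (see [1, 3]). *Let $n\ge3$.*

(i) *The space of algebraic Weyl tensors on $\mathbf R^{n,n}$ is irreducible under the identity component $SO_0(n,n)$.*

(ii) *(Weyl–Schouten.) A metric of signature $(n,n)$ with vanishing Weyl tensor admits local conformal diffeomorphisms into $Q$.*

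(iii) *(Liouville.) Every conformal vector field on a connected open subset of $Q$ is induced by a unique skew endomorphism of $\mathbf R^{n+1,n+1}$.*

The map in (ii) is obtained by solving a completely integrable system. It can therefore be chosen to depend smoothly on any parameters in the metric.

**Lemma 1.6** (see [11, Chapter II]). *Let $0$ be a semisimple eigenvalue of a matrix $A$, and let $P$ be the projection onto $\ker A$ along the range of $A$. The eigenvalues of $A+sB$ that tend to $0$ as $s\to0$ have the form $s\kappa+o(s)$, where $\kappa$ is an eigenvalue of $PB|_{\ker A}$.*

## 2. Rigidity results for Minty equilibrium-like problems

Fix a simplex with vertices $w_0,\dots,w_n$ whose interior contains the closed unit ball. There is $c\in(0,1/4]$ such that, for all $|w|\le1$ and $d\in\mathbf R^n$,
$$\langle w_i-w,d\rangle\ge2c\,|w_i-w|\,|d|\quad\text{for some }i. \tag{2.1}$$
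By (1.1), we may shrink $X$ and $U$ to balls on which
$$\|D_x\eta_u(y,x)+I\|\le c,\qquad |D_x\Delta(x,u;y,v)+(v-u)|\le c\,|v-u| . \tag{2.2}$$
In particular, $\langle y-x,\eta_u(y,x)\rangle>0$ for $x\ne y$.

**Lemma 2.1.** *Let $\Phi$ have the Minty property, let $K,X_1,U_1$ be as in Definition 1.1, and let $u\in U_1$. Suppose that finitely many pairs $(x_j,z_j)\in X_1\times\mathbf R^n$ satisfy $\langle z_j-z_k,\eta_u(x_j,x_k)\rangle\ge0$. Then there is $\bar x\in K$ with*
$$\langle z_j,\eta_u(x_j,\bar x)\rangle\ge0\quad\text{for all }j .$$
*If $(y,v)\in X_1\times U_1$ satisfies $\Delta(x_j,u;y,v)>0$ for all $j$, we may also require $\Delta(\bar x,u;y,v)\ge0$.*

*Proof.* Fix $\delta>0$ and consider the pairs $(x_j,u+\varepsilon(z_j+\delta x_j))$. The value of $\Delta$ on two of them is $0$ if $x_j=x_k$. Otherwise it is a positive multiple of $\varepsilon$ plus $O(\varepsilon^2)$. So these pairs form a monotone set for small $\varepsilon>0$, and in the second case $(y,v)$ may be added to it.

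Solve Problem (I) with right-hand side $u$, and divide the inequalities indexed by $j$ by $\varepsilon$. Now let $\varepsilon\to0$ and then $\delta\to0$, using the compactness of $K$. ∎

If the inequalities assumed in Lemma 2.1 are equalities, the lemma applies to both $z_j$ and $-z_j$. This turns solvability into a system of equations.

**Lemma 2.2.** *Let $\Phi$ have the Minty property. There is a smooth map $\xi(w;\sigma,u)\in X$, defined for $|w|<1$ and small $u$ and $\sigma\in\mathbf R^n\times\mathfrak{so}(n)$, such that*
$$\big\langle w-w',\eta_u\big(\xi(w;\sigma,u),\xi(w';\sigma,u)\big)\big\rangle=0\quad\text{for all }w,w', \tag{2.3}$$
$$\xi(w;0,0)=0,\qquad D_\sigma\xi(w;0,0)(a,J)=a+Jw. \tag{2.4}$$

*Proof.* Fix $K,X_1,U_1$. Consider the following $n(n+1)/2$ equations in points $y_0,\dots,y_n$:
$$\langle w_i-w_j,\eta_u(y_i,y_j)\rangle=0,\qquad i<j .$$
Their linearization at $y_i=0$, $u=0$ is $\langle w_i-w_j,\dot y_i-\dot y_j\rangle=0$. Its solutions are exactly $\dot y_i=a+Jw_i$ with $J$ skew. They form a space of dimension $n(n+1)/2$, so the linearization is surjective. The implicit function theorem gives solutions $y_i(\sigma,u)\in X_1$ with $y_i(0,0)=0$ and $D_\sigma y_i(0,0)(a,J)=a+Jw_i$.

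For $|w|\le1$, put $g_i(x)=\langle w_i-w,\eta_u(y_i,x)\rangle$. Apply Lemma 2.1 to the pairs $(y_i,w_i-w)$, and then to the pairs $(y_i,w-w_i)$. We obtain $x^+,x^-\in K$ with
$$g_i(x^+)\ge0\ge g_i(x^-)\quad\text{for all }i .$$
If $d=x^+-x^-\neq0$, then (2.1) and (2.2) give $g_i(x^+)<g_i(x^-)$ for some $i$, which is impossible. Hence $x^+=x^-$ is a common zero of the $g_i$. The same estimate shows that it is their only common zero in $K$. Call it $\xi(w;\sigma,u)$.

By uniqueness and compactness, $\xi\to0$ uniformly in $w$ as $(\sigma,u)\to0$. The vectors $w_1-w,\dots,w_n-w$ form a basis. So the implicit function theorem, applied to $g_1=\dots=g_n=0$, shows that $\xi$ is smooth. Linearizing these equations gives (2.4).

Finally, adjoin $(\xi(w';\sigma,u),w')$ to the pairs $(y_i,w_i)$. All the equalities between pairs still hold, so the argument with $x^\pm$ can be repeated for the enlarged family. It produces the same point $\xi(w;\sigma,u)$, together with one more equation, which is (2.3). ∎

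**Theorem 2.3.** *Let $n\ge2$ and let $\Phi$ have the Minty property. Then there is a family of charts $p_u$, with $Dp_u(0)=I$, for which the following hold.*

(a) *There are skew bilinear maps $\omega_u:\mathbf R^n\times\mathbf R^n\to\mathbf R^n$, smooth in $u$, and a smooth function $\rho>0$ with $\rho(u,0,0)=1$, such that near the origin*
$$D_u\Phi(u,x,y)=\rho(u,x,y)\big[p_u(y)-p_u(x)+\omega_u(p_u(x),p_u(y))\big]. \tag{2.5}$$

(b) *There is $\delta>0$ such that, for all $u,v,y$ near $0$, the set*
$$\{x:\ |p_u(x)|<\delta,\ \Delta(x,u;y,v)>0\}$$
*is convex in the chart $p_u$.*

(c) *$\langle w,S_0(h)w\rangle\ge0$ whenever $\langle w,h\rangle=0$.*

*Proof.* (a) Put $E_u(x)=D_y\eta_u(y,x)|_{y=x}$. On $X\times\mathbf R^n$ consider the metric of signature $(n,n)$
$$g_u=\langle dw,E_u(x)\,dx\rangle .$$
Letting $w'\to w$ in (2.3), we see that each graph $\{(\xi(w;\sigma,u),w)\}$ is *null*, that is, $g_u$ vanishes on it. In particular, the matrix
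$$J'=E_u(\xi(0;\sigma,u))\,D_w\xi(0;\sigma,u)$$
is skew. By (2.4), the map $\sigma\mapsto(\xi(0;\sigma,u),J')$ has the identity as its differential at $\sigma=0$, $u=0$. So for $x,u$ near $0$, every null $n$-plane at $(x,0)$ that is close to $\{dx=0\}$ is tangent to one of these graphs.

We first find $p_u$ and $\omega_u$ such that $\eta_u(y,x)$ is parallel to the bracket in (2.5).

*Case 1: $n=2$.* Choose $\sigma$ smoothly in $u$ so that $\xi(0;\sigma,u)=0$ and $J'$ is a fixed small nonzero skew matrix. Then $w\mapsto\xi(w;\sigma,u)$ has a local inverse $W_u$. By (2.3), $\eta_u(y,x)$ is orthogonal to $W_u(y)-W_u(x)$. Take $p_u=J'W_u$ and $\omega_u=0$.

*Case 2: $n\ge3$.* Let $N$ be a null submanifold of dimension $n$. For vector fields $Y_1,Y_2,Y_3$ tangent to $N$, Koszul's formula gives $g_u(\nabla_{Y_1}Y_2,Y_3)=0$. Since $TN^\perp=TN$, the submanifold is totally geodesic, and the covariant curvature tensor vanishes on $TN$. So does the Weyl tensor, because every term of their difference contains a factor $g_u$.

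Thus the Weyl tensor at $(x,0)$ vanishes on an open subset of the $SO_0(n,n)$-orbit of the plane $\{dx=0\}$. By analyticity it vanishes on the whole orbit. The Weyl tensors with this property form an invariant subspace. This subspace is proper, because it does not contain the Weyl tensor $(dw_1\wedge dw_2)^{\otimes2}$. By Theorem 1.5(i), it is zero. Translations in $w$ are isometries, so the Weyl tensor vanishes near $(0,0)$.

Let $\iota$ be a local conformal diffeomorphism into $Q$, chosen smoothly in $u$. The image of a connected null $n$-manifold is totally geodesic in a flat chart of $Q$. It is therefore an open piece of the projectivization of a null subspace of dimension $n+1$. In particular, $\iota(x,0)=[\hat x]$ with $\hat x$ in a fixed null subspace $V$, and $x\mapsto[\hat x]$ is a local diffeomorphism into $\mathbf P(V)$.

Dilations and translations in $w$ are conformal for $g_u$. Let $H$ and $N_w$ be the skew endomorphisms that correspond, by Theorem 1.5(iii), to the dilation field and to translation by $w$. Then $N_w$ is linear in $w$, and $[H,N_w]=N_w$.

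The dilation field vanishes on $\{w=0\}$, so $H$ acts on $V$ as a scalar $\mu$. Being skew, it acts as $-\mu$ on the quotient by $V$. The linearization of the field transverse to $\{w=0\}$ is the identity, so $-2\mu=1$. Hence $\mathbf R^{n+1,n+1}=V\oplus V'$, where $V'$ is the eigenspace of $H$ for $1/2$. The commutation relation gives $N_wV\subseteq V'$ and $N_wV'=0$. Therefore
$$\iota(x,w)=[\hat x+N_w\hat x].$$

Using the inner product $(\cdot,\cdot)$ of $\mathbf R^{n+1,n+1}$, define a skew bilinear map $\Omega:V\times V\to\mathbf R^n$ by
$$\langle w,\Omega(\hat x,\hat y)\rangle=(N_w\hat x,\hat y).$$
Since $\iota$ is an immersion, $\Omega(\hat x,\cdot)$ has rank $n$. If $(x,0)$ and $(y,w)$ lie on one of our graphs and $w$ is small, their images lie in one null subspace. Thus $\langle w,\Omega(\hat x,\hat y)\rangle=0$ for such points.

Fix a small $r>0$. The map $(\sigma,u,w)\mapsto(\xi(0;\sigma,u),\xi(w;\sigma,u),u,w)$, restricted to $|w|=r$, takes values in the manifold
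$$\{(x,y,u,w):\ |w|=r,\ \langle w,\eta_u(y,x)\rangle=0\}.$$
By (2.4), it is a submersion at $\sigma=0$, $u=0$, because $Jw$ runs through $w^\perp$. As the sphere $|w|=r$ is compact, the image contains all points of this manifold with $x,y,u$ small. For such $x,y,u$, every vector orthogonal to $\eta_u(y,x)$ is therefore orthogonal to $\Omega(\hat x,\hat y)$. So the two vectors are parallel.

Choose a basis $\hat e_0,\dots,\hat e_n$ of $V$ with $[\hat e_0]=\iota(0,0)$ and $\Omega(\hat e_0,\hat e_k)=e_k$. Normalize $\hat x=(1,p_u(x))$. Then $\Omega(\hat x,\hat y)$ has the form of the bracket in (2.5). All these choices can be made smoothly in $u$.

*The factor $\rho$.* In both cases the bracket equals $B(u,x,y)(y-x)$ for a smooth invertible matrix $B$. The smooth vector $\zeta=B^{-1}\eta_u(y,x)$ is parallel to $y-x$. So its first component vanishes when $y_1=x_1$, and $\zeta=\rho\,(y-x)$ with $\rho$ smooth. By (1.1), $\rho(u,0,0)Dp_u(0)=I$. Multiplying $p_u$ by $\rho(u,0,0)$, and dividing $\omega_u$ and $\rho$ by this number, we obtain (a).

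(b) Choose $K$ within the domain of (2.5). Take $\delta$ so small that $\{|p_u|<\delta\}\subseteq X_1$ for all small $u$, and work in the chart $p_u$. Let $\Gamma$ be the set in (b). We may assume $v\ne u$, since otherwise $\Gamma$ is empty.

By (2.5), the functions $\langle z,\eta_u(\cdot,x_j)\rangle/\rho(u,x_j,\cdot)$, $z\in\mathbf R^n$, are exactly the affine functions vanishing at $x_j$. Also $\rho$ is symmetric in $x,y$. Lemma 2.1 thus says the following. If $x_j\in\Gamma$, and affine functions $a_j$ satisfy
$$a_j(x_j)=0,\qquad a_j(x_k)+a_k(x_j)\le0,$$
then there is $\bar x$ with $a_j(\bar x)\le0$ for all $j$ and $\Delta(\bar x,u;y,v)\ge0$.

Let $x_1,x_2,x_3\in\Gamma$ be affinely independent, and let $x^*=\sum\lambda_jx_j$ with $\lambda_j>0$ and $\sum\lambda_j=1$. Extend the barycentric coordinates of the triangle to affine functions $t_1,t_2,t_3$. Choose affine functions $\nu_k$ whose common zero set is its plane, taking $\nu_1=0$ if $n=2$. Attach to $x_j$ all the functions
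$$a_j^0\pm\nu_k,\qquad a_j^0=\frac1{\lambda_j}\Big(\frac{t_{j+1}}{\lambda_{j+1}}-\frac{t_{j-1}}{\lambda_{j-1}}\Big),$$
where $j$ is read modulo $3$. The required relations hold with equality.

The resulting point satisfies $a_j^0(\bar x)+|\nu_k(\bar x)|\le0$ for all $j,k$. Since $\sum\lambda_ja_j^0=0$, all the $a_j^0$ and $\nu_k$ vanish at $\bar x$. Hence $\bar x=x^*$, and $\Delta(x^*,u;y,v)\ge0$.

Using thin triangles, we see that $\Delta(\cdot,u;y,v)\ge0$ on the union of the segments with endpoints in $\Gamma$. This union is open, and $D_x\Delta\ne0$ by (2.2). So $\Delta>0$ there, which proves (b).

(c) Work in the chart $p_0$ and put $F_v(y)=\Phi(v,0,y)-\Phi(0,0,y)$. By (b), the set $\{F_v<0\}$ is convex near $0$. Since $DF_v(0)=v$, we get $D^2F_v(0)[h,h]\ge0$ for $h\perp v$. Now put $v=tw$. By (2.5), $D_u\Phi(0,0,y)=\rho\,y$, so the term linear in $t$ vanishes. Thus
$$0\le D^2F_{tw}(0)[h,h]=\tfrac12t^2\langle w,S_0(h)w\rangle+O(t^3). \qquad ∎$$

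Formula (2.5) describes each $u$ separately. We now use the fact that its left side is a gradient in $u$.

**Definition 2.4.** $\Phi$ is *equivalent to a coupling* if there are smooth functions $b$ and $\rho>0$ such that, near the origin,
$$D_u\Phi(u,x,y)=\rho(u,x,y)\,D_u\big[b(y,u)-b(x,u)\big]. \tag{2.6}$$

In this case, near the origin,
$$\operatorname{sign}\Delta(x,u;y,v)=\operatorname{sign}\big[b(x,u)+b(y,v)-b(x,v)-b(y,u)\big]. \tag{2.7}$$
Indeed, for $x\ne y$ both gradients in (2.6) make a small angle with $y-x$. In a cylinder of fixed size with axis $y-x$, both functions of $u$ increase along the axis. Their level sets through points near $0$ are graphs over the cross-section, and these graphs coincide by (2.6). So $\Phi$ and the coupling have locally the same monotone sets and the same solutions of Problems (I) and (II).

**Lemma 2.5.** *Let $\omega:\mathbf R^n\times\mathbf R^n\to\mathbf R^n$ be skew bilinear. For $h\ne0$, let $S(h)$ be a symmetric matrix that is smooth in $h$ and positive definite on $h^\perp$. Suppose that*
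$$\langle w,\omega(h,S(h)w')\rangle=\langle w',\omega(h,S(h)w)\rangle\quad\text{for all }w,w'\in h^\perp. \tag{2.8}$$
*Then $\omega(x,y)=\varphi(x)y-\varphi(y)x$ for some linear form $\varphi$.*

*Proof.* Call maps of the last form *trivial*. Let $A_h=\omega(h,\cdot)$, and let $K_h$ be the operator it induces on $\mathbf R^n/\mathbf Rh$. The dual of this quotient is $h^\perp$. By (2.8), $K_h$ is self-adjoint for the inner product dual to $S(h)|_{h^\perp}$. Hence $K_h$ is diagonalizable with real eigenvalues. Adding a trivial map to $\omega$ preserves (2.8) and adds $\varphi(h)I$ to $K_h$.

Suppose that every $K_h$ is a scalar. This scalar is $\operatorname{tr}A_h/(n-1)$, which is linear in $h$, so we may assume that it is zero. Then $\omega(x,y)\in\mathbf Rx\cap\mathbf Ry$ for all $x,y$, and $\omega=0$.

We show that the other case is impossible. Choose $h$ for which $K_h$ has the largest possible number of distinct eigenvalues, at least two. The multiplicities are then constant near $h$. Let the largest eigenvalue have multiplicity $k$, and put $d=n-1-k\ge1$.

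Let $\Pi$ be the plane spanned by $h$ and a lift of an eigenvector for this eigenvalue. Then $\omega(\Pi,\Pi)\subseteq\Pi$. After adding a trivial map, we have $\omega(\Pi,\Pi)=0$. Now $0$ is an eigenvalue of $K_g$ for every nonzero $g\in\Pi$. For $g$ near $h$, it is the largest eigenvalue and has multiplicity $k$. Consequently
$$\det(tI-A_g)=t^{k+1}\chi(t,g)\qquad(g\in\Pi),$$
where $\chi$ is a homogeneous polynomial of degree $d$. Its roots $\mu_1(g)\le\dots\le\mu_d(g)$ are real and continuous in $g$. They are all negative at $h$ and all positive at $-h$. So each $\mu_i$ vanishes somewhere on a fixed open half circle in $\Pi$ from $h$ to $-h$.

We claim that, at a point $g$ of this half circle,
$$\mu_i(g)=0\quad\Longrightarrow\quad\mu_i(g+sh)=o(s). \tag{2.9}$$
Granting this, if $j\ge1$ of the roots vanish at $g$, then the binary form $\chi(0,\cdot)=\pm\prod\mu_i$ vanishes to order greater than $j$ on the line $\mathbf Rg$. The numbers $j$ add up to at least $d$. This is impossible for a nonzero binary form of degree $d$.

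To prove (2.9), let $N=\{z:\omega(g,z)\in\mathbf Rg\}$. On $N$ we have $\omega(g,z)=\psi(z)g$, where $\psi$ is linear and vanishes on $\Pi$. Extend $\psi$ to $\mathbf R^n$ and add the corresponding trivial map. This changes neither $\omega|_{\Pi\times\Pi}$ nor $K_{g'}$ for $g'\in\Pi$. Now $N=\ker A_g$, and $0$ is a semisimple eigenvalue of $A_g$. Put
$$W=\{w\in g^\perp:A_g^Tw=0\}.$$
By (2.8), $N=S(g)W+\mathbf Rg$.

Let $w,w'\in W$ and $z\in N$. Apply (2.8) at $g+sz$ to the orthogonal projections of $w,w'$ on $(g+sz)^\perp$, and differentiate at $s=0$. Since $A_g^TW=0$ and $A_gS(g)W=0$, we obtain
$$\langle w,\omega(z,S(g)w')\rangle=\langle w',\omega(z,S(g)w)\rangle .$$
The trilinear form $\langle w,\omega(S(g)w'',S(g)w')\rangle$ on $W$ is thus symmetric in $w,w'$ and skew in $w',w''$. Such a form is zero. Hence
$$\omega(N,N)\subseteq W^\perp=\mathbf Rg+\operatorname{range}A_g .$$
Let $P$ project onto $N$ along the range of $A_g$. As $h\in N$, the operator $PA_h$ maps $N$ into $\mathbf Rg$. It also annihilates $g$, so it is nilpotent on $N$. Lemma 1.6, applied to $A_g+sA_h$, gives (2.9). ∎

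**Theorem 2.6.** *Let $n\ge3$, and assume that*
$$\langle w,S_0(h)w\rangle>0\quad\text{for all nonzero }h,w\text{ with }\langle w,h\rangle=0. \tag{2.10}$$

(a) *If $\Phi$ has the Minty property, then $\Phi$ is equivalent to a coupling.*

(b) *If the inequality in (2.10) holds for all nonzero $h,w$, then $\Phi$ has the Minty property if and only if it is equivalent to a coupling.*

*Proof.* (a) Fix $u$ near $0$. By continuity, (2.10) holds for $S_u$. Use the chart $p_u$ of Theorem 2.3 as the coordinate on $X$, and write $\omega=\omega_u$. Let $h\neq0$ and $w,w'\in h^\perp$. Let $P$ be the derivative of the family of charts at $u$ in the direction $w'$. Then $P(0)=0$ and $DP(0)=0$.

At $x=sh$, $y=th$, the bracket in (2.5) is $(t-s)h$, which is orthogonal to $w$. Differentiating (2.5) in the direction $w'$ therefore gives
$$\frac{D_u^2\Phi(u,sh,th)[w,w']}{\rho(u,sh,th)}=\big\langle w,\ P(th)-P(sh)+t\,\omega(P(sh),h)+s\,\omega(h,P(th))\big\rangle .$$
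The left side is symmetric in $w,w'$. The second derivative of the right side in $t$ at $t=0$ is
$$\langle w,z\rangle+s\langle w,\omega(h,z)\rangle,\qquad z=D^2P(0)[h,h].$$
Taking $s=0$, we find $\langle w,z\rangle=\langle w,S_u(h)w'\rangle$ for all $w\perp h$. So $z-S_u(h)w'\in\mathbf Rh$. The symmetry of the coefficient of $s$ is now exactly (2.8).

By Lemma 2.5, $\omega_u(x,y)=\varphi_u(x)y-\varphi_u(y)x$. The form $\varphi_u$ is smooth in $u$, being a multiple of the trace of $\omega_u$. Return to the original coordinates and put
$$\pi^x(u)=\frac{p_u(x)}{1+\varphi_u(p_u(x))},$$
regarded as a one-form in $u$. Formula (2.5) says that $d_u\Phi$ is a smooth positive multiple of $\pi^y-\pi^x$. Hence
$$(\pi^y-\pi^x)\wedge(d\pi^y-d\pi^x)=0. \tag{2.11}$$

For fixed $u$, write $d\pi^x(u)=F(q)$, where $q=\pi^x(u)$ serves as a coordinate for $x$. Then $F(0)=0$, and (2.11) gives $h\wedge DF(q)h=0$ for all $h$.

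A linear map $L$ into two-forms with $h\wedge Lh\equiv0$ has the form $Lh=\gamma\wedge h$ for a unique $\gamma$. Indeed, $Le_i=\gamma_i\wedge e_i$, and polarization gives $(\gamma_i-\gamma_j)\wedge e_i\wedge e_j=0$. So the $k$th component of $\gamma_i$ is the same for all $i\ne k$, and these components define $\gamma$.

Thus $DF(q)h=\gamma(q)\wedge h$. The symmetry of $D^2F$ gives
$$(D\gamma\,h')\wedge h=(D\gamma\,h)\wedge h' .$$
Wedging with $h'$ and using $n\ge3$, we see that $D\gamma\,h'$ is always parallel to $h'$. So $D\gamma$ is a scalar matrix, and the same identity shows that it is zero.

We have found a one-form $\gamma$ in $u$, independent of $x$, with $d\pi^x=\gamma\wedge\pi^x$ for all $x$. Differentiating gives $d\gamma\wedge\pi^x=0$ for all $x$. Since $n\ge3$, it follows that $d\gamma=0$. Locally $\gamma=d\beta$, and every form $e^{-\beta}\pi^x$ is closed. By the Poincaré lemma, $e^{-\beta}\pi^x=d_ub(x,u)$ for a smooth $b$. This is (2.6).

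(b) Assume (2.6). Differentiating in $y$ at $y=x$ shows that the $n$ independent forms $\rho(u,x,x)\,d_u(\partial_{x_j}b)$ are closed. So $\rho(u,x,x)$ does not depend on $u$. Since $\rho$ is symmetric in $x,y$, neither does $D_y\rho(u,0,0)$. It follows from (1.1) and (2.6) that $D_xb(0,u)$ is affine in $u$, and that $D_u^2D_x^2b(0,0)$ is a positive multiple of $S_0$.

In the chart $p_u(x)=D_ub(x,u)-D_ub(0,u)$, the Hessian of $b(\cdot,v)-b(\cdot,u)$ is
$$\tfrac12D_p^2D_u^2b\,[v-u,v-u]+O(|v-u|^3).$$
By the assumption on $S_0$ and continuity, it is positive semidefinite near the origin. Lemma 1.4 and (2.7) now give the Minty property. ∎

**Remark 2.7.** By Theorem 2.3(c), condition (2.10) only asks that a necessary inequality be strict. It cannot be omitted. For $n=3$, the function
$$\Phi_1(u,x,y)=\langle u,y-x\rangle+u_3(x_1y_2-x_2y_1)$$
is affine in $y$, so it has the Minty property. It is not equivalent to a coupling, because $\eta_0(te_1,0)$, $\eta_0(te_2,0)$ and $\eta_0(te_2,te_1)$ are linearly independent for $t\ne0$. The coupling
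$$\Phi_2(u,x,y)=\langle u,y-x\rangle+|u|^2(|y|^2-|x|^2)$$
also has the Minty property, by Theorem 2.6(b). Their average satisfies (2.10), and the three vectors above remain independent for it. So the average does not have the Minty property.

## 3. Existence results for equilibrium-like problems

We now prove converses to the two steps of Lemma 1.4.

**Theorem 3.1.** *Let $n\ge2$. Then $\Phi$ has the Debrunner–Flor property if and only if monotone sets are properly quasimonotone in some family of charts.*

*Proof.* Sufficiency is Lemma 1.4. Conversely, assume the Debrunner–Flor property and take the charts of Theorem 2.3. Let $K$ be a small closed ball. Choose $r>0$ so that the ball $|u|\le r$ lies in $U_1$ and in the range of validity of Theorem 2.3(b).

Let $\{(x_j,u_j)\}$ be a finite monotone set with $|u_j|\le r/4$ and all $x_j$ sufficiently small. Let $|u|\le r/4$, and let $x^*$ belong to the $p_u$-convex hull of the $x_j$. We claim that there is $u^*$ with $|u^*|\le r$ and
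$$\Delta(x^*,u^*;x_j,u_j)\ge0\quad\text{for all }j. \tag{3.1}$$

Let $\bar x_\varepsilon$ solve Problem (II) for
$$f_\varepsilon(x)=-r\,\frac{x-x^*}{\max\{|x-x^*|,\varepsilon\}} .$$
If $|\bar x_\varepsilon-x^*|<\varepsilon$ for every $\varepsilon>0$, take for $u^*$ a limit point of $f_\varepsilon(\bar x_\varepsilon)$ as $\varepsilon\to0$. Otherwise $f_\varepsilon(\bar x_\varepsilon)=-re$ for some $\varepsilon$, where $e$ is the unit vector from $x^*$ towards $\bar x_\varepsilon$. By (2.2), the derivative of $\Delta(\cdot,-re;x_j,u_j)$ in the direction $-e$ is at least $3r/4-5r/16>0$. Moving from $\bar x_\varepsilon$ to $x^*$ gives (3.1) with $u^*=-re$.

The function $\Delta(\cdot,u;x^*,u^*)$ vanishes at $x^*$. By Theorem 2.3(b), it cannot be positive at all the $x_j$. Choose $j$ with $\Delta(x_j,u;x^*,u^*)\le0$. Then
$$\Delta(x^*,u;x_j,u_j)=\Delta(x^*,u^*;x_j,u_j)-\Delta(x_j,u;x^*,u^*)\ge0. \qquad ∎$$

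Next, we adjoin one real variable with the classical pairing, as happens in systems of equilibrium problems:
$$\Phi^+\big((u,a),(x,s),(y,t)\big)=\Phi(u,x,y)+a(t-s).$$

**Theorem 3.2.** *Let $n\ge2$. Then $\Phi^+$ has the Minty property if and only if $\Phi$ is convex in the charts $y\mapsto D_u\Phi(u,0,y)$.*

*Proof.* If $\Phi$ is convex in these charts, then $\Phi^+$ is convex in the charts $(\eta_u(y,0),t)$, and Lemma 1.4 applies.

Conversely, apply Theorem 2.3 to $\Phi^+$ and fix the parameter $(u,0)$. The kernel is
$$\eta^+\big((y,t),(x,s)\big)=(\eta_u(y,x),\,t-s).$$
By (2.5), three points $z_1,z_2,z_3$ are collinear in the chart of that theorem exactly when $\eta^+(z_2,z_1)$ and $\eta^+(z_3,z_1)$ are linearly dependent. Moreover, $\{s=0\}$ is a hyperplane in this chart.

It follows that dilations and translations in $s$ preserve collinearity. By the local fundamental theorem of projective geometry, the fields $s\partial_s$ and $\partial_s$ are induced by endomorphisms $H$ and $N$ of $\mathbf R^{n+2}$, each determined up to a scalar matrix. Let $V$ be the linear hyperplane corresponding to $\{s=0\}$. Normalize $H|_V=0$ and $\operatorname{tr}N=0$.

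As in the proof of Theorem 2.3, $H$ has an eigenvector $e\notin V$ with eigenvalue $1$, and $[H,N]=N$. Hence $Ne=0$ and $N\hat x=l(\hat x)e$ for $\hat x\in V$, where $l$ is linear. The point $(x,s)$ is therefore represented by $\hat x+s\,l(\hat x)e$. Here $l(\hat x)\neq0$, because $\partial_s$ has no zeros. The normalization $l(\hat x)=1$ gives a chart $p$ on $X$, with $p(0)=0$, such that $(p(x),s)$ has the same line segments as the chart of Theorem 2.3.

Along a line $(p,s)=(sd,s)$, the vector $(\eta_u(x,0),s)$ has constant direction. So $\eta_u(x,0)$ is homogeneous of degree one in $p(x)$. Being smooth, it is linear in $p(x)$, and we may take $p(x)=\eta_u(x,0)$. All this holds on a neighborhood independent of $u$.

Fix a small $a>0$. By Theorem 2.3(b), applied to the pair $((y,0),(v,a))$, the set
$$\{(x,s):\ as<\Delta(x,u;y,v)\}$$
is convex in a fixed neighborhood of the origin. For $x,y,u,v$ small, the graph of $\Delta/a$ lies in this neighborhood. Hence $\Delta(x,u;y,v)$ is concave in $p(x)$. Equivalently, $\Phi(v,y,x)-\Phi(u,y,x)$ is convex in $p(x)$. ∎

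**Remark 3.3.** For a coupling, the condition in Theorem 3.2 is nonnegative cross-curvature, by a theorem of Kim and McCann [13]. The idea of testing it by taking products is also theirs. Theorem 3.2 applies to all smooth nondegenerate equilibrium-like functions. Theorem 3.1 shows that a KKM hypothesis of the kind used in [5] is necessary for the Debrunner–Flor property, provided that convex hulls are taken in the appropriate coordinates.

## 4. Applications to vector variational-like inequalities

Let $\eta:X\times X\to\mathbf R^n$ be smooth and skew, with $D_y\eta(0,0)$ invertible. Let $C\subseteq\mathbf R^\ell$ be a closed, convex and pointed cone with nonempty interior. A finite family $(x_j,T_j)\in X\times\mathcal L(\mathbf R^n,\mathbf R^\ell)$ is *$C$-monotone* if
$$(T_j-T_k)\,\eta(x_j,x_k)\in C\quad\text{for all }j,k .$$
The following result concerns the strong and weak Minty vector variational-like inequalities; cf. [2, 5].

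**Theorem 4.1.** *For $n\ge2$, the following are equivalent.*

(a) *For every compact neighborhood $K\subseteq X$ of $0$ there is a neighborhood $X_1$ of $0$ such that every finite $C$-monotone family with $x_j\in X_1$ admits $\bar x\in K$ with*
$$T_j\,\eta(x_j,\bar x)\notin-C\setminus\{0\}\quad\text{for all }j .$$

(b) *The same holds with $-\operatorname{int}C$ in place of $-C\setminus\{0\}$.*

(c) *There are a local diffeomorphism $p$ with $p(0)=0$, a skew bilinear map $\omega$ and a smooth $\rho>0$ such that, near the origin,*
$$\eta(y,x)=\rho(x,y)\big[p(y)-p(x)+\omega(p(x),p(y))\big].$$

*Proof.* Clearly (a) implies (b).

Assume (b) and put $\Phi(u,x,y)=\langle u,\eta(y,x)\rangle$. Fix $e\in\operatorname{int}C$. Given a finite monotone set $\{(x_j,u_j)\}$ and a right-hand side $\bar u$, put $T_j=\langle u_j-\bar u,\cdot\rangle e$. This family is $C$-monotone, and the point given by (b) solves Problem (I). So $\Phi$ has the Minty property. The normalization (1.1) multiplies $\eta$ by a constant invertible matrix, which preserves the form in (c). Thus (c) follows from Theorem 2.3(a).

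Assume (c). Choose $\lambda\in\mathbf R^\ell$ that is strictly positive on $C\setminus\{0\}$. The pairs $(x_j,\varepsilon T_j^T\lambda)$, $\varepsilon>0$, form a monotone set for $\langle u,\eta(y,x)\rangle/\rho(x,y)$. This function is equilibrium-like and affine in $p(y)$. For small $\varepsilon$, Lemma 1.4 gives $\bar x\in K$ with $\langle\lambda,T_j\eta(x_j,\bar x)\rangle\ge0$ for all $j$. This proves (a). ∎

**Remark 4.2.** The components of the bracket in (c) are skew-symmetric bilinear forms in homogeneous coordinates, as in Fishburn's nontransitive utility [8]. Condition (c) has a simple consequence: if $\eta(y,x)$ and $\eta(z,x)$ are nonzero and parallel, then $\eta(y,z)$ is parallel to them.

For example, the kernel with components $\sin(y_i-x_i)$ agrees with $y-x$ to second order. It fails this test for $x=0$, $y=-z=(t,2t,0,\dots,0)$ and all small $t\ne0$. Hence even statement (b) is false for this kernel, for every cone $C$ as above.

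**Remark 4.3.** As in Minty's original theorem, our hypotheses concern arbitrary finite monotone sets. We make no rigidity claim when solvability is required only for operators defined on the whole of $K$. We also do not know whether Theorem 2.6 holds for $n=2$, where (2.11) carries no information.
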